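# On almost everywhere convergence of regularization algorithms in learning theory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularization schemes of sufficient qualification share the same learning rates in norm. We ask whether their predictions at a fixed input also behave alike as the sample grows, and show that they do not. We study almost sure convergence at almost every input, for arbitrary bounded kernels, square integrable outputs, polynomially decreasing regularization parameters and priors $f=\vartheta(L_K)v$. Tikhonov regularization and Landweber iteration converge on the whole prior if and only if $\vartheta(\sigma)=O(1/\log\log(1/\sigma))$. For spectral cut-off, with the threshold multiplied by a generic constant, the exact condition is $\vartheta(\sigma)=O(1/\log(1/\sigma))$. Genericity cannot be dropped. If the threshold $n^{-a}$, $a\le 1/2$, is rounded to a power of two, spectral cut-off can be unbounded at almost every input on noiseless data. This happens for a regression function that satisfies every Hölder source condition of exponent below $1/2$ and has a uniformly convergent eigenfunction expansion. The exponent $1/2$ is sharp.

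*Keywords:* Learning theory; Spectral cut-off; Pointwise consistency; Orthogonal series

## 1. Introduction

Suppose that examples $(x_1,y_1),(x_2,y_2),\dots$ are drawn independently from a probability measure $\rho$. After each of them a regularization algorithm returns an estimator $f_n$ in a reproducing kernel Hilbert space (RKHS) $\mathcal H$. We wish to know when, with probability one,

$$f_n(x)\to f(x)\qquad\text{for }\rho_X\text{-almost every }x, \tag{1}$$

where $f$ is the regression function, or its projection on the closure of $\mathcal H$.

Bauer, Pereverzev and Rosasco [2] showed that the linear regularization schemes for ill-posed problems all obey the same error bounds under general source conditions, as far as their qualification allows. A distinctive point of their work is that no regularity of the filter function is required, so that spectral cut-off is treated on the same footing as Tikhonov regularization. Their priors lie inside $\mathcal H$, where (1) follows from convergence in the $\mathcal H$-norm. Outside $\mathcal H$ the schemes still share their $L^2$ rates [13]. This leads to our question: which index functions guarantee (1), and is the regularity of the filter still irrelevant?

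Write the prior as $f=\vartheta(L_K)v$ with $v\in L^2$, and let the regularization parameter be of order $n^{-a}$, $0<a<1$. We find three different thresholds.

- For smooth filters, such as those of Tikhonov and Landweber, the threshold is $\vartheta(\sigma)=1/\log\log(1/\sigma)$, and no regularization does better (Theorem 9).
- For spectral cut-off at $\gamma n^{-a}$ with almost every $\gamma>0$, it is $\vartheta(\sigma)=1/\log(1/\sigma)$ (Theorem 8).
- For spectral cut-off on a prescribed dyadic grid with $a\le1/2$, the critical Hölder condition is $\vartheta(\sigma)=\sigma^{1/2}$, that is, $f\in\mathcal H$ (Proposition 12 and Theorem 13).

Property (1) is classical for local averaging estimators [10, Chapter 25]. For kernel regularization, optimal rates in Hilbert norms are given in [3,4,13]. Uniform convergence outside $\mathcal H$ follows from Fischer and Steinwart [8] and Zhang et al. [19] when a suitable power space embeds in $L^\infty$. For a kernel that is merely bounded, this requires a Hölder exponent above $1/2$. Tuo and Zou [17] give a precise pointwise theory of Tikhonov regularization for Sobolev kernels and regular designs. Our sufficient conditions are logarithmic, and need no embedding, no eigenvalue decay and no moments of $y$ beyond the second.

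The two logarithms come from the theory of orthogonal series. The factor $\log$ is that of Rademacher and Menshov for partial sums [14,16], and $\log\log$ is that of Kaczmarz and Menshov for Cesàro means [1]. Spectral versions are due to Gaposhkin [9] and Chen et al. [5]. Those results concern one fixed spectral resolution, whereas a learning algorithm changes its eigenfunctions with every example. This difference matters: in our third result the orthogonal series converges uniformly, and the divergence is produced entirely by sampling.

Our main tool is a maximal inequality, over the sample size, for Tikhonov regularization with a complex parameter arbitrarily close to the spectrum. We combine it with two known devices: the Dyn'kin–Helffer–Sjöstrand formula [6], and averaging over a spectral parameter, as in the theory of random operators [18]. The counterexample uses the familiar mixing of eigenvectors at an avoided crossing of eigenvalues.

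Section 2 fixes the setting and recalls what we need about orthogonal series. Section 3 introduces the algorithms, proves the two logarithmic laws, constructs the counterexample, and ends with the probabilistic estimates.

## 2. Pointwise learning in RKHS

We describe in turn the sampling model, the operators attached to the kernel, and the priors.

### 2.1. Learning from a growing sample: notation and assumptions

Let $X$ be a measurable space and $\rho$ a probability measure on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho$. We assume that $\mathbb E y^2$ is finite and normalize it to be at most $1$. The norm of $L^2(X,\rho_X)$ is $\|\cdot\|_\rho$. All estimators are computed from initial segments of one infinite i.i.d. sequence.

We say that $f_n$ is *pointwise consistent* if (1) holds with probability one. We say that it *diverges* if, with probability one, $\sup_n|f_n(x)|=\infty$ for $\rho_X$-almost every $x$.

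An exponent $a\in(0,1)$ is fixed throughout. Constants implicit in $\lesssim$ and $\asymp$ may depend on $a$, on the regularization, and on the constants in hypotheses such as $\lambda_n\asymp n^{-a}$.

### 2.2. The kernel and its operators

The kernel $K$ is measurable, $K(x,x)\le1$, and $\mathcal H$ is separable. Unmarked norms and inner products are those of $\mathcal H$ or its complexification. Let $I_K:\mathcal H\to L^2(X,\rho_X)$ be the inclusion, $T=I_K^*I_K$ and $L_K=I_KI_K^*$. These two operators have the same positive eigenvalues $t_i$, with orthonormal eigenvectors $e_i$ and $\psi_i$ related by $I_Ke_i=\sqrt{t_i}\,\psi_i$. Put

$$c_i=\langle f_\rho,\psi_i\rangle_\rho,\qquad f=\sum_ic_i\psi_i,\qquad S_\lambda=\sum_{t_i\ge\lambda}c_it_i^{-1/2}e_i .$$

Thus $f$ is the projection of $f_\rho$ on the closure of $\mathcal H$, and $S_\lambda\in\mathcal H$ is a partial sum of its expansion. Since $S_\lambda(x)$ is an orthogonal projection of $y$, we have $\mathbb E(y-S_\lambda(x))^2\le1$. The sample enters through

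$$A_n=\sum_{l\le n}K_{x_l}\otimes K_{x_l},\qquad Y_n=\sum_{l\le n}y_lK_{x_l},$$

whose expectations are $nT$ and $nI_K^*f$.

### 2.3. A priori assumption: logarithmic source conditions

An index function $\vartheta$ is continuous and increasing on $[0,1]$, with $\vartheta(0)=0$. We write $f\in\Omega_\vartheta$ if $f=\vartheta(L_K)v$ with $\|v\|_\rho\le1$, that is, if $\sum c_i^2/\vartheta(t_i)^2\le1$. The priors of [2] correspond to $\vartheta(\sigma)=\sqrt\sigma\,\phi(\sigma)$. We shall use two classical facts [14,16]; see also [12].

**Theorem 1** (Rademacher, Menshov). *(i) An orthogonal series $\sum_k u_k$ in $L^2$ converges almost everywhere if $\sum_k\|u_k\|_{L^2}^2\log^2(k+2)<\infty$.*

*(ii) There is $c_0>0$ such that, for every $m\ge2$, some orthonormal functions $\varphi_1,\dots,\varphi_m$ of mean zero on $[0,1]$ satisfy $\max_{l\le m}|\sum_{i\le l}\varphi_i|\ge c_0\sqrt m\log m$ on a set of measure at least $c_0$.*

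Applying (i) to the differences $S_{q^{k+1}}-S_{q^k}$ gives, for every $0<q<1$,

$$\sum_ic_i^2\Big(\log\log\frac{16}{t_i}\Big)^2<\infty\quad\Longrightarrow\quad S_{q^k}\to f\quad\text{almost everywhere}. \tag{2}$$

A change of density turns (ii) into a learning problem with bounded kernel and bounded outputs.

**Proposition 2.** *Let $E_j\subset[\sigma_j,1]$, $j\ge1$, be finite sets with $\max E_{j+1}<\min E_j$, whose elements have total sum at most $1/3$. Put $m_j=|E_j|$, and suppose that $\vartheta(\sigma_j)\le1$ and $\vartheta(\sigma_j)\log m_j\ge4^j$. Then there are $K$ and $\rho$ such that $y=f(x)$, $|f|\le1$, $f\in\Omega_\vartheta$, the $t_i$ are the elements of $\bigcup_jE_j$, and $\sup_\lambda|S_\lambda|=\infty$ almost everywhere.*

**Proof.** On the $j$-th coordinate of $X=[0,1]^{\mathbb N}$ place the system of Theorem 1(ii) with $m=m_j$. Together these form an orthonormal system $(\varphi_i)$. Attach to the $j$-th group the elements $t_i$ of $E_j$ in decreasing order, and the coefficients $c_i=2^{-j}\vartheta(\sigma_j)/\sqrt{m_j}$. Some partial sum within this group has modulus at least $c_02^j$ on a set of measure at least $c_0$. These sets are independent, so the partial sums of $F=\sum c_i\varphi_i$ are unbounded almost everywhere.

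Let $w=w_0+F^2+\sum t_i\varphi_i^2$, with the constant $w_0>0$ chosen so that $\int w=1$. Take $\rho_X$ with density $w$, and set

$$\psi_i=\varphi_i/\sqrt w,\qquad K(x,x')=\sum_it_i\psi_i(x)\psi_i(x'),\qquad f=F/\sqrt w,$$

with $\psi_i=f=0$ on the null set where $w=\infty$. The $\psi_i$ are orthonormal for $\rho_X$, and $K(x,x)\le1$, $|f|\le1$. Finally, $\sum c_i^2/\vartheta(t_i)^2\le\sum4^{-j}<1$. □

## 3. Pointwise behaviour of regularization

We first express the algorithms as integrals of Tikhonov estimators with complex parameters. The convergence results then follow from estimates on this one family.

### 3.1. Regularization algorithms

We consider the estimators

$$f_n^\lambda=g_\lambda(A_n/n)\,Y_n/n ,$$

where $\lambda$ ranges over a set of positive numbers accumulating at zero.

**Definition 1** (*Regularization*). A family $g_\lambda:[0,1]\to\mathbb R$ is a regularization if, for some constant $C$,

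$$|g_\lambda(\sigma)|\le C/\lambda,\qquad|1-\sigma g_\lambda(\sigma)|\le C\min(1,\lambda/\sigma).$$

This is the notion used in [2,7], with qualification at least one.

**Definition 2** (*Smooth regularization*). A regularization is smooth if $1-\sigma g_\lambda(\sigma)=R_\lambda(\lambda/(\sigma+\lambda))$, where the functions $R_\lambda$ are uniformly bounded in $C^3[0,1]$, $R_\lambda(0)=0$ and $R_\lambda(1)=1$.

**Example 3** (*Tikhonov*). The filter $1/(\sigma+\lambda)$ is smooth, with $R_\lambda(b)=b$. Its $m$-fold iterate has $R_\lambda(b)=b^m$.

**Example 4** (*Landweber iteration*). After $t\ge4$ steps, with $\lambda=1/t$, we have $R_\lambda(b)=(1-v/t)_+^t$, where $v=1/b-1$. The derivatives in $v$ of order at most three are bounded by $e^{-v/4}$, so the method is smooth.

**Example 5** (*Spectral cut-off*). The filter $\sigma^{-1}\mathbf 1_{\sigma\ge\lambda}$, which defines kernel principal component regression, is a regularization that is not smooth.

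Fix an integer $N$ and $\lambda\in(0,1]$ with $\Lambda:=N\lambda\ge1$. For $N\le n\le2N$ define

$$B_n=\Lambda(A_n+\Lambda)^{-1},\qquad p_n=(A_n+\Lambda)^{-1}Y_n .$$

For non-real $\zeta=u+\mathrm i\eta$ put $z=\Lambda(1/\zeta-1)$ and

$$p_n(\zeta)=(A_n-z)^{-1}Y_n=\zeta(\zeta-B_n)^{-1}p_n,\qquad U_n(\zeta)=|p_n(\zeta)-S_\lambda| .$$

The modulus is taken pointwise, so $U_n(\zeta)$ is a function on $X$. Let $Q=[-1,2]\times(0,1]$.

**Proposition 6.** *Let $N\le n\le2N$ and $\lambda'\asymp\lambda$. For a smooth regularization, pointwise on $X$,*

$$|f_n^{\lambda'}-S_\lambda|\lesssim\iint_Q\eta\,U_n(u+\mathrm i\eta)\,du\,d\eta. \tag{3}$$

*For spectral cut-off, if $n\lambda'$ is not an eigenvalue of $A_n$, the same holds after adding to the right-hand side*

$$\int_0^1\frac1\eta\int_{|u-b'|\le\eta}U_n(u+\mathrm i\eta)\,du\,d\eta,\qquad b'=\frac{\Lambda}{n\lambda'+\Lambda}. \tag{4}$$

**Proof.** Let $r(b)$ be the residual $1-\sigma g_{\lambda'}(\sigma)$ in the variable $b=\Lambda/(n\sigma+\Lambda)$. Then

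$$f_n^{\lambda'}=F(B_n)p_n,\qquad F(b)=\frac{1-r(b)}{1-b}=1+b\chi(b),\qquad\chi(b)=\frac{b-r(b)}{b(1-b)}. \tag{5}$$

Fix a smooth $\omega_0$ supported in $(-1,1)$ and equal to $1$ near $0$. For a $C^2$ function $\tau$ supported in $(-1,2)$, put $\tau^\sharp(\zeta)=(\tau(u)+\mathrm i\eta\tau'(u))\omega_0(\eta)$. Then $|\bar\partial\tau^\sharp|\lesssim|\eta|\,\|\tau\|_{C^2}$. From now on $\tau$ is a fixed such function equal to $1$ near $[0,1]$.

In the smooth case $r(b)=R_{\lambda'}(sb/(1-b+sb))$ with $s=n\lambda'/\Lambda\asymp1$. Hence $\chi$ is uniformly bounded in $C^2[0,1]$. Extend it with support in $(-1,2)$ and set $\tilde F=\tau^\sharp+\zeta\chi^\sharp$.

For spectral cut-off, $F(b)=\mathbf 1_{b\le b'}/(1-b)$. Take a smooth $\omega$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$, and set

$$\tilde F(\zeta)=\frac{\tau^\sharp(\zeta)}{1-\zeta}\;\omega\Big(\frac{u-b'}{|\eta|}\Big).$$

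As $b'$ stays away from $0$ and $1$, this function is bounded, and it is $C^1$ except at $b'$.

In both cases $\tilde F$ is a compactly supported extension of $F$. The function $k=-\bar\partial\tilde F/(\pi\zeta)$ is $O(|\eta|)$, with an additional term $O(|\eta|^{-1}\mathbf 1_{|u-b'|\le|\eta|})$ in the second case. The Cauchy–Pompeiu formula gives

$$F(b)=\iint k(\zeta)\frac{\zeta}{\zeta-b}\,du\,d\eta$$

on $[0,1]$, except at $b'$. At $b=0$ it gives $\iint k=1$. Therefore $f_n^{\lambda'}-S_\lambda=\iint k(\zeta)(p_n(\zeta)-S_\lambda)\,du\,d\eta$, and we conclude using $U_n(\bar\zeta)=U_n(\zeta)$. □

### 3.2. Main results

Let $G$ be the event $A_N+\Lambda\ge\frac N2(T+\lambda)$. For a random function $V$ on $X$ write $[\![V]\!]^2=\mathbb E[\mathbf 1_G\|V\|_\rho^2]$. The part of $f$ near the spectral value $\lambda$ is measured by

$$\mu_0(\lambda)=\sum_ic_i^2\min\Big(\frac{t_i}\lambda,\frac\lambda{t_i}\Big),\qquad\mu=\mu_0(\lambda)+\frac1\Lambda\le2.$$

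Note that $\mu_0$ is summable along every geometric sequence. The next lemma is proved in Section 3.4. Its constants do not depend on $K$ or $\rho$, and part (c) is the central estimate.

**Lemma 7.** *(a) $P[G^c]\lesssim\lambda^{-1}e^{-\Lambda/C}$ for an absolute constant $C$.*

*(b) For every regularization and $\lambda'\asymp\lambda$, we have $[\![f_N^{\lambda'}-S_\lambda]\!]^2\lesssim\mu$.*

*(c) If $0<\eta\le1$ and $J\subset[N,2N]$ is an interval of integers with $\max J-\min J\le\eta N$, then*

$$\int_{-1}^2\big[\!\big[\max_{n\in J}U_n(u+\mathrm i\eta)\big]\!\big]^2du\lesssim\frac\mu\eta .$$

*(d) For $\zeta\in Q$ there are non-random functions $M_\lambda(\zeta)\ge0$ on $X$, independent of $N$, such that*

$$\|M_\lambda(\zeta)\|_\rho^2\lesssim\frac{\mu_0(\lambda)}{\eta^{3}},\qquad\Big[\!\Big[\Big(\max_{N\le n\le2N}U_n(\zeta)-M_\lambda(\zeta)\Big)_+\Big]\!\Big]^2\lesssim\frac1{\eta^4\sqrt\Lambda}.$$

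*(e) If $|t_i-\lambda|\ge\delta\max(t_i,\lambda)$ for all $i$, then spectral cut-off satisfies*

$$[\![f_N^\lambda-S_\lambda]\!]\lesssim\frac1{\sqrt\Lambda}\Big(1+\frac1\delta\sum_i|c_i|\min\Big(\frac{t_i}\lambda,\frac\lambda{t_i}\Big)\Big).$$

Covering $[N,2N]$ by $O(1/\eta)$ intervals in (c), we obtain

$$\int_{-1}^2\big[\!\big[\max_{N\le n\le2N}U_n(u+\mathrm i\eta)\big]\!\big]\,du\lesssim\frac{\sqrt\mu}\eta. \tag{6}$$

In particular, the maximum over $n$ of the right-hand side of (3) has $[\![\cdot]\!]$-norm $O(\sqrt\mu)$.

**Theorem 8.** *Consider spectral cut-off.*

*(i) Let $\lambda_n\asymp n^{-a}$ be non-increasing. For every compact interval $I\subset(0,\infty)$, every $N\ge2$ and $\lambda=N^{-a}$,*

$$\int_I\Big[\!\Big[\max_{N\le n\le2N}|f_n^{\gamma\lambda_n}-S_\lambda|\Big]\!\Big]^2d\gamma\lesssim_I\mu\log^2N. \tag{7}$$

*If $\sum c_i^2\log^2(e/t_i)<\infty$, then $f_n^{\gamma\lambda_n}$ is pointwise consistent for Lebesgue-almost every $\gamma>0$. This covers all $f\in\Omega_\vartheta$ when $\vartheta(\sigma)=O(1/\log(1/\sigma))$.*

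*(ii) If $\limsup_{\sigma\to0}\vartheta(\sigma)\log(1/\sigma)=\infty$, there are $K$ and $\rho$ with $y=f(x)$, $|f|\le1$ and $f\in\Omega_\vartheta$, such that $f_n^{\gamma n^{-a}}$ diverges for every $\gamma>0$.*

**Proof.** (i) For each sample, Proposition 6 applies to all but countably many $\gamma$. By (6) it remains to treat (4), with $b'=b_n(\gamma)=\Lambda/(\gamma n\lambda_n+\Lambda)$.

Fix $\eta$. The function $\log(n/\lambda_n)$ is increasing, and its total increment on $[N,2N]$ is $O(1)$. Partition $[N,2N]$ into $O(\min(N,1/\eta))$ intervals $J$ on which it varies by at most $\eta/2$. Each $J$ is admissible in Lemma 7(c). Moreover $|b_n(\gamma)-b_J(\gamma)|\le\eta$ for $n\in J$, where $b_J=b_{\min J}$. Put

$$W_\eta(\gamma)=\max_{N\le n\le2N}\frac1\eta\int_{|u-b_n(\gamma)|\le\eta}U_n(u+\mathrm i\eta)\,du .$$

The Cauchy–Schwarz inequality gives

$$W_\eta(\gamma)^2\le\frac2\eta\sum_J\int_{-1}^2\mathbf 1_{|u-b_J(\gamma)|\le2\eta}\,\max_{n\in J}U_n(u+\mathrm i\eta)^2\,du .$$

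Only the indicator depends on $\gamma$. Since $b_J$ is monotone with $|b_J'|\asymp1$ on $I$, the integral of the indicator over $I$ is $O(\eta)$. Lemma 7(c) then yields

$$\int_I[\![W_\eta(\gamma)]\!]^2d\gamma\lesssim\min(N,1/\eta)\,\frac\mu\eta .$$

Now (7) follows from Minkowski's inequality and

$$\int_0^1\big(\min(N,1/\eta)/\eta\big)^{1/2}d\eta=2+\log N .$$

Sum (7) over $N=2^k$. The sum is finite, because

$$\sum_kk^2\big(\mu_0(2^{-ak})+2^{-(1-a)k}\big)\lesssim1+\sum_ic_i^2\log^2(e/t_i).$$

By Lemma 7(a), almost surely $G$ holds for all large $k$. Hence for almost every $\gamma$ the maximum in (7) tends to zero as $k\to\infty$, almost surely and almost everywhere. Finally, $S_{2^{-ak}}\to f$ almost everywhere by (2).

(ii) Fix $0<\varepsilon<1/2$ with $4\varepsilon<1/a-1$. Choose $\sigma_j$ decreasing so rapidly that Proposition 2 applies to

$$m_j=\lfloor\sigma_j^{-\varepsilon}\rfloor,\qquad E_j=\{\sigma_j(1+l/m_j):1\le l\le m_j\},$$

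and that $\sum_{k<j}m_k\le m_j$ and $\sum_{k>j}m_k\sigma_k\le\sigma_j/8$.

Fix $\gamma$. For large $j$ and each $l\le m_j$ there is an $N$ such that $\lambda=\gamma N^{-a}$ lies within $\sigma_j/(4m_j)$ of $\sigma_j(1+(l-\frac12)/m_j)$. Lemma 7(e) applies with $\delta\asymp1/m_j$, and the sum appearing there is $O(\sqrt{m_j})$ by the Cauchy–Schwarz inequality. Since $\Lambda\asymp\sigma_j^{1-1/a}$, these $m_j$ values of $N$ satisfy

$$\sum[\![f_N^\lambda-S_\lambda]\!]^2\lesssim m_j^4\,\sigma_j^{1/a-1}.$$

The right-hand side is summable in $j$. By Lemma 7(a), $f_N^\lambda-S_\lambda\to0$ along all the selected $N$, almost surely and almost everywhere. The corresponding $S_\lambda$ include all but finitely many partial sums, so they are unbounded almost everywhere. □

For smooth filters an iterated logarithm suffices, and the parameter may depend on the data in any way.

**Theorem 9.** *(i) Let the regularization be smooth and $\sum c_i^2(\log\log(16/t_i))^2<\infty$. Then, with probability one, for almost every $x$,*

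$$f_n^{\lambda'}(x)\to f(x)\qquad\text{as }n\to\infty\text{ and }\lambda'\to0\text{ subject to }\lambda'\ge n^{-a}.$$

*This covers all $f\in\Omega_\vartheta$ when $\vartheta(\sigma)=O(1/\log\log(1/\sigma))$.*

*(ii) If $\limsup_{\sigma\to0}\vartheta(\sigma)\log\log(1/\sigma)=\infty$, there are $K$ and $\rho$ with $y=f(x)$, $|f|\le1$ and $f\in\Omega_\vartheta$, such that $f_n^{\lambda_n}$ diverges for every regularization and every sequence $\lambda_n\asymp n^{-a}$.*

**Proof.** (i) Choose integer powers of two $N$ and $\lambda$ with $N\le n<2N$ and $\lambda\le\lambda'<2\lambda$. Then $\lambda\ge N^{-a}/4$. By (3), $|f_n^{\lambda'}-S_\lambda|\lesssim V_\lambda+V_{N,\lambda}$, where

$$V_\lambda=\iint_Q\eta\,M_\lambda(\zeta)\,du\,d\eta,\qquad V_{N,\lambda}=\iint_Q\eta\Big(\max_{N\le n\le2N}U_n(\zeta)-M_\lambda(\zeta)\Big)_+du\,d\eta .$$

Lemma 7(d) gives $\|V_\lambda\|_\rho^2\lesssim\mu_0(\lambda)$, so $V_\lambda\to0$ almost everywhere along powers of two. Together with (6), it also gives

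$$[\![V_{N,\lambda}]\!]\lesssim\int_0^1\min(1,\eta^{-1}\Lambda^{-1/4})\,d\eta\lesssim\Lambda^{-1/8}.$$

For each $N$ there are $O(\log N)$ values of $\lambda$, and $\Lambda\ge N^{1-a}/4$ for all of them. Hence $[\![V_{N,\lambda}]\!]^2$ and $P[G^c]$ are summable over all pairs $(N,\lambda)$. It follows that $f_n^{\lambda'}-S_\lambda\to0$ almost surely and almost everywhere, and (2) completes the proof.

(ii) Let $E_j$ consist of the numbers $2^{-ak}$ in $[\sigma_j,\sqrt{\sigma_j}]$, so that $m_j\asymp\log(1/\sigma_j)$. Proposition 2 applies for a suitable rapidly decreasing sequence $\sigma_j$. Lemma 7(a,b), with $N=2^k$ and $\lambda=2^{-ak}$, shows that $f_N^{\lambda_N}-S_\lambda\to0$ almost surely and almost everywhere. These $S_\lambda$ run through all partial sums. □

**Remark 10** (*Randomizing the threshold*). The exceptional set of $\gamma$ in Theorem 8 may depend on $K$ and $\rho$, but it can be avoided without knowing them. By Fubini's theorem it suffices to draw $\gamma$ once, uniformly from $[1,2]$ and independently of the data.

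The maximal inequalities also show that the kernel independent $L^2$ rate holds at almost every point, up to logarithms.

**Corollary 11.** *Let $f=L_K^rv$ with $0<r\le1/2$, and let $\lambda_n\asymp n^{-1/(2r+1)}$ be non-increasing. For a smooth regularization and every $q>1/2$, almost surely and for almost every $x$,*

$$|f_n^{\lambda_n}(x)-f(x)|=o\big(n^{-\frac r{2r+1}}\log^qn\big).$$

*For spectral cut-off at $\gamma\lambda_n$ the same holds for $q>3/2$ and almost every $\gamma$.*

**Proof.** For $N=2^k$ and $\lambda=N^{-1/(2r+1)}$, both $\mu$ and $\|S_\lambda-f\|_\rho^2$ are $O(\lambda^{2r})$. Divide the squared maximal bound, given by (3) and (6) or by (7), by $\lambda^{2r}k^{2q}$, and sum over $k$. □

### 3.3. Spectral cut-off with a prescribed threshold: divergence caused by sampling

Inside $\mathcal H$, neither smoothness of the filter nor genericity of the parameter is needed. We include the standard argument.

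**Proposition 12.** *If $y$ is bounded and $f_\rho\in\mathcal H$, every regularization is pointwise consistent for every non-random sequence $\lambda_n\asymp n^{-a}$.*

**Proof.** Take the representative $f\in\mathcal H$ orthogonal to $\ker T$, and let $r_n(\sigma)=1-\sigma g_{\lambda_n}(\sigma)$. Then

$$f_n^{\lambda_n}(x)-f(x)=-\langle r_n(A_n/n)f,K_x\rangle+\sum_{l\le n}w_l\,(y_l-f(x_l)).$$

The weights $w_l=n^{-1}\langle g_{\lambda_n}(A_n/n)K_{x_l},K_x\rangle$ depend only on the inputs, and $\sum w_l^2\lesssim1/(n\lambda_n)$. By Hoeffding's inequality [11] the sum tends to zero almost surely. Next,

$$\|r_n(A_n/n)T\|\lesssim\lambda_n+\|T-A_n/n\|\to0$$

almost surely. The operators $r_n(A_n/n)$ are uniformly bounded and $f$ lies in the closure of the range of $T$, so the first term also tends to zero. □

Call a sequence $\lambda_n\asymp n^{-a}$ a *grid sequence* if it is constant on $[N,2N)$ for infinitely many $N$. Examples are obtained by rounding $n^{-a}$ to a power of two, or by updating the parameter whenever the sample size doubles.

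**Theorem 13.** *Let $\lambda_n$ be any grid sequence, and put $r_a=\min(\frac12,\frac1{4a})$. There are a compact metric space $X$, a continuous kernel $K$ and a measure $\rho$ with $y=f(x)$, $|f|\le1$, such that:*

- *$f$ is continuous and belongs to the range of $L_K^r$ for every $0<r<r_a$;*
- *$S_\lambda\to f$ uniformly on $X$ as $\lambda\to0$;*
- *the spectral cut-off estimators $f_n^{\lambda_n}$ diverge.*

The example is a product of finite blocks. In each block, $f$ is carried by a few directions, called hubs, which are weakly coupled to many others, called targets. When the empirical eigenvalues of a hub and a target meet at the threshold, their eigenvectors mix. The cut-off then transfers half of the hub's coefficient to the target.

To define a block, take $0<\alpha<\min(a,1/2)$ and a large $N$ such that $\lambda_n=\lambda$ on $[N,2N)$. Put

$$d=\lceil N^\alpha\rceil,\qquad m=\lceil\log N\rceil,\qquad p=\frac1{8m},\qquad\kappa=\frac{1-2\alpha}4,\qquad\theta=N^{\kappa-1}\sqrt d .$$

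Then $\lambda d\to0$ and $\theta d\asymp N^{\alpha-3/4}$. The alphabet of the block consists of:

- the *targets* $j=d,\dots,2d-1$, where $j$ has probability $1/j$;
- $m$ *hubs* $h$, each of probability $p$;
- a blank symbol, which carries the remaining probability.

The targets have total probability $\log2+o(1)$. In this construction $e_j,e_h$ denote the standard basis of $\mathbb R^{d+m}$, and $\bar e=\sum_he_h$. Define the features

$$\Phi(j)=\sqrt{\lambda j}\,(e_j+\theta\bar e),\qquad\Phi(h)=\sqrt{\lambda/p}\;e_h,\qquad\Phi(\text{blank})=0 .$$

Let $N_j,N_h$ count the symbols among the first $n$ draws, and put

$$\delta_j=jN_j-n,\qquad\delta_h=N_h/p-n,\qquad q=\theta n .$$

Given a target $i$, call a pair $(n,h)$ with $N\le n<2N$ *resonant* if $\delta_i=0$ and $|\delta_h|\le\sqrt{d/p}$. Call it *isolated* if in addition

$$\sum_{j\ne i}\frac q{|\delta_j|}+\sqrt d\sum_{h'\ne h}\frac q{|\delta_{h'}|}\le N^{-\kappa/2}. \tag{8}$$

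The following lemma is also proved in Section 3.4.

**Lemma 14.** *There is an absolute constant $c_1>0$ such that, for $N$ large depending on $\alpha$, each target has an isolated pair with probability at least $c_1$.*

**Proof of Theorem 13.** *Step 1: the learning problem.* Take positive $r_k$ increasing strictly to $r_a$, and $\alpha_k\in(2ar_k,2ar_a)$. We choose the blocks successively, block $k$ with $\alpha=\alpha_k$. The index $k$ is mostly suppressed. Asymptotic statements refer to $N\to\infty$ with the earlier blocks fixed.

A point $x\in X$ consists of a symbol $\omega_k$ and a sign $\varepsilon_k$ for each block. Under $\rho_X$ all these are independent, and the signs are uniform. The feature map $K_x=\bigoplus_k\varepsilon_k\Phi_k(\omega_k)$ identifies $\mathcal H$ with the orthogonal sum of the block spaces. Because of the signs, $T$ is block diagonal. On block $k$ it equals

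$$\lambda\Big(\sum_j(e_j+\theta\bar e)\otimes(e_j+\theta\bar e)+\sum_he_h\otimes e_h\Big)=\lambda\big(I+O(\theta\sqrt{dm})\big).$$

For signs $s_{k,h}$ to be fixed at the end, let

$$f=\sum_kf^{(k)},\qquad f^{(k)}=\beta\sum_hs_{k,h}e_h,\qquad\beta=\frac{\log N}{\sqrt{\lambda d}} .$$

Then

$$\|L_K^{-r_k}f^{(k)}\|_\rho=\|T^{1/2-r_k}f^{(k)}\|\lesssim N^{ar_k-\alpha/2}\log^{3/2}N\to0 .$$

The span of the $e_h$ and $\sum_je_j$ is invariant under $T$, and point evaluations on it have norm $O(\sqrt{\lambda m})$. So every spectral projection of $f^{(k)}$ has supremum norm $O(m\log N/\sqrt d)$, which tends to zero. Also $\max\|\Phi_k\|\to0$.

Take $N$ so large that these three quantities are at most $2^{-k}$. Then $K$ is continuous, $K(x,x)\le1$, $|f|\le1$, and the first two assertions hold for every choice of signs.

Let $P_-,P_0,P_+$ be the projections on the earlier blocks, on block $k$, and on the later blocks. By making the later features small enough, we also arrange that

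$$\|P_+A_n\|\le\lambda\qquad(n<2N). \tag{9}$$

*Step 2: typical samples.* With probability $1-o(1)$ the following hold for all $N\le n<2N$ and all basis vectors $e$ of block $k$:

$$jN_j\le4N,\qquad N_h\le4Np,\qquad P_-A_nP_-\ge cNP_-,\qquad\|P_-A_ne\|\le\sqrt{N\lambda}\,\log N. \tag{10}$$

Here $c>0$ depends on the earlier blocks. The first two bounds are binomial tail estimates. The third is the law of large numbers in a fixed finite dimension. For the fourth, condition on everything except the sample's signs in block $k$. Then $P_-A_ne$ is a Rademacher sum in a space of fixed dimension. The squared norms of its terms add up to at most $\langle A_ne,e\rangle$, which is $O(N\lambda)$ by the first two bounds. Hoeffding's inequality and a union bound apply.

We take $N$ so large that (10) fails with probability at most $2^{-k}$. Let $x$ be a test point independent of the sample. By Lemma 14, with probability at least $c_1/2$ its symbol $\omega_k$ is a target having an isolated pair. These events are independent in $k$. So, almost surely, infinitely many of them occur together with (10).

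*Step 3: mixing of two eigenvectors.* Fix such a block, with target $i=\omega_k$ and isolated pair $(n,h)$. On the block let $M=\lambda^{-1}P_0A_nP_0-n$. Put $q_j=\theta jN_j=q+\theta\delta_j$ and $w=\sum_jq_j(e_j+\theta\bar e)$. Then

$$Me_j=\delta_je_j+q_j\bar e,\qquad Me_{h'}=\delta_{h'}e_{h'}+w,$$

and $\|w\|\lesssim q\sqrt d$ by (10). Define

$$v_h=e_h-\sum_{j\ne i}\frac{q_j}{\delta_j}e_j,\qquad v_i=e_i-\sum_{h'\ne h}\frac q{\delta_{h'}}e_{h'} .$$

By (8), $\sum_{j\ne i}|q_j/\delta_j|\le\theta d+N^{-\kappa/2}=o(m^{-1/2})$. Thus $v_h-e_h$ and $v_i-e_i$ are $o(1)$, even in the $\ell^1$-norm. Using $\delta_i=0$, a direct computation gives

$$Mv_h=qe_i+\delta_he_h+q\Big(\theta-\sum_{j\ne i}\frac{q_j}{\delta_j}\Big)\bar e,\qquad Mv_i=qe_h-\Big(\sum_{h'\ne h}\frac q{\delta_{h'}}\Big)w .$$

Since $q\ge N^\kappa\sqrt d$, we have $\delta_h=o(q)$. Together with (8), this yields

$$Mv_h=qe_i+o(q),\qquad Mv_i=qe_h+o(q). \tag{11}$$

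We now account for the other blocks. For $v\in\{v_h,v_i\}$ put

$$v'=-(P_-A_nP_--n\lambda)^{-1}P_-A_nv,\qquad\tilde v=v+v',$$

where the inverse is taken on the range of $P_-$. By (10) and $n\lambda=o(N)$,

$$\|v'\|=O(\sqrt{\lambda/N}\log N),\qquad\|P_0A_nP_-\|=O(\sqrt{dN\lambda}\log N).$$

The choice of $v'$ cancels the component in the earlier blocks, so

$$(A_n-n\lambda)\tilde v=\lambda Mv+P_0A_nv'+P_+A_n\tilde v .$$

By these bounds and (9), the last two terms are $O(\lambda\sqrt d\log^2N)=o(\lambda q)$. Therefore (11) shows that the self-adjoint operator $W=(A_n-n\lambda)/(\lambda q)$ satisfies

$$\|(W-1)(\tilde v_h+\tilde v_i)\|=o(1),\qquad\|(W+1)(\tilde v_h-\tilde v_i)\|=o(1).$$

Let $\Pi=\mathbf 1_{[n\lambda,\infty)}(A_n)=\mathbf 1_{[0,\infty)}(W)$. The spectral theorem gives $\|(I-\Pi)v\|\le\|(W-1)v\|$ and $\|\Pi v\|\le\|(W+1)v\|$ for every $v$. Hence

$$\Pi e_h=\tfrac12(e_h+e_i)+o(1).$$

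All error terms are uniform over the configurations considered. Taking $N$ large, we obtain

$$\beta\,\langle\Pi e_h,\Phi_k(i)\rangle\ge\tfrac13\log N. \tag{12}$$

*Step 4: the signs.* Fix the sample inputs and the symbols of $x$ so that (12) occurs for infinitely many $k$. Let the signs $s_{k,h}$ of $f$ and the signs $\varepsilon_k$ of $x$ be uniform and independent. Suppose that, for some $C$, the set $E$ of sign sequences with $\sup_n|f_n^{\lambda_n}(x)|\le C$ has positive measure.

Approximation by cylinder sets shows that flipping a sign of block $k$ changes $E$ by a set whose measure tends to zero as $k\to\infty$. So for every large $k$ as in (12), some point of $E$ stays in $E$ when $s_{k,h}$, $\varepsilon_k$, or both are flipped.

Spectral cut-off is linear in the outputs, and it maps the outputs $(e_h(x_l))_{l\le n}$ to $\Pi e_h$. The mixed difference of the four values of $f_n^{\lambda_n}(x)$ therefore has modulus $4\beta\langle\Pi e_h,\Phi_k(i)\rangle$. This is at most $4C$, which contradicts (12) for large $k$.

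Thus $\sup_n|f_n^{\lambda_n}(x)|=\infty$ for almost all samples, test points and signs $s$. By Fubini's theorem some fixed $s$ has the required property. □

**Remark 15** (*Sharpness*). The analysis of [2] requires $\lambda_n\gtrsim n^{-1/2}$, that is, $a\le1/2$. Throughout this range $r_a=1/2$, and Proposition 12 shows that this exponent cannot be increased. On the same example, Tikhonov regularization and Landweber iteration are pointwise consistent by Theorem 9. So is spectral cut-off at $\gamma\lambda_n$ for almost every $\gamma$, by Theorem 8, if $\lambda_n$ is non-increasing. We have not decided the range $1/(4a)\le r<1/2$ for $a>1/2$, nor whether exceptional values of $\gamma$ occur for the unrounded sequence $n^{-a}$.

### 3.4. Probabilistic estimates

**Proof of Lemma 7.** (a) The operators

$$(T+\lambda)^{-1/2}(T-K_{x_l}\otimes K_{x_l})(T+\lambda)^{-1/2},\qquad l\le N,$$

are independent and centered, with norm at most $1/\lambda$. Their common variance is dominated by an operator of norm $1/\lambda$ and trace $O(\lambda^{-2})$. By Bernstein's inequality with intrinsic dimension [15], their average has norm above $1/2$ with probability $O(\lambda^{-1}e^{-\Lambda/C})$. Outside this event $G$ holds.

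For the other parts, let $N\le n\le2N$ and define

$$|v|_n^2=N^{-1}\langle(A_n+\Lambda)v,v\rangle,\qquad G_n=\{A_n+\Lambda\ge\tfrac N2(T+\lambda)\}.$$

The event $G_n$ contains $G$ and is symmetric in the first $n$ examples. We always have $\lambda\|v\|^2\le|v|_n^2$, and on $G_n$ we have $\|v\|_\rho^2\le2|v|_n^2$. Write

$$Y_n-A_nS_\lambda=\xi_n+nI_K^*(f-S_\lambda), \tag{13}$$

where $\xi_n$ is a centered i.i.d. sum with $\mathbb E\|\xi_n\|^2\le n$. Expanding in eigenvectors gives

$$\|(T+\lambda)^{-1/2}I_K^*(f-S_\lambda)\|^2+\lambda\|S_\lambda\|^2\le\mu_0(\lambda). \tag{14}$$

Since $(A_n+\Lambda)(p_n-S_\lambda)=\xi_n+nI_K^*(f-S_\lambda)-\Lambda S_\lambda$, it follows that

$$\mathbb E\,\mathbf 1_{G_n}\big(|p_n-S_\lambda|_n^2+\lambda\|p_n\|^2\big)\lesssim\mu. \tag{15}$$

(b) In (5), Definition 1 gives $|r(b)|\lesssim b$ and $|1-r(b)|\lesssim1-b$, so $\chi$ is bounded. The value $b=1$ plays no role, because $p_N\perp\ker A_N$. Hence

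$$|f_N^{\lambda'}-p_N|_N^2=\lambda\langle B_N\chi(B_N)^2p_N,p_N\rangle\lesssim\lambda\|p_N\|^2,$$

and (15) applies.

(c) For $\zeta\in Q$ let $D_n=\mathbb E\,\mathbf 1_{G_n}|p_n(\zeta)-S_\lambda|_n^2$. We have

$$|p_n(\zeta)-p_n|_n^2=\lambda\langle B_n|\zeta-B_n|^{-2}p_n,p_n\rangle .$$

As $\int_{\mathbb R}|\zeta-b|^{-2}du=\pi/\eta$, (15) gives

$$D_n\lesssim\eta^{-2},\qquad\int_{-1}^2D_n\,du\lesssim\mu/\eta. \tag{16}$$

Consider the addition of one example $(x,y)=(x_{n+1},y_{n+1})$, where $n<2N$. Put

$$\mathcal R=(A_n-z)^{-1}=\zeta(\zeta-B_n)^{-1}(A_n+\Lambda)^{-1},\qquad\mathfrak m=\langle\mathcal RK_x,K_x\rangle .$$

Let $\epsilon=y-p_n(\zeta)(x)$ and $\epsilon'=y-p_{n+1}(\zeta)(x)$ be the residuals before and after the update. The equations defining the two estimators give

$$\Delta_n:=p_{n+1}(\zeta)-p_n(\zeta)=\epsilon'\,\mathcal RK_x,\qquad\epsilon=(1+\mathfrak m)\epsilon'. \tag{17}$$

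By independence, $\mathbb E\,\mathbf 1_G|\epsilon|^2\lesssim1+D_n$. By $G\subset G_{n+1}$ and exchangeability,

$$\mathbb E\,\mathbf 1_G|(p_{n+1}(\zeta)-S_\lambda)(x)|^2\le\mathbb E\,\frac{\mathbf 1_{G_{n+1}}}{n+1}\sum_{l\le n+1}|(p_{n+1}(\zeta)-S_\lambda)(x_l)|^2\le D_{n+1}. \tag{18}$$

In particular $\mathbb E\,\mathbf 1_G|\epsilon'|^2\lesssim1+D_{n+1}$.

Let $\pi_x$ be the spectral measure of $B_n$ at the vector $(A_n+\Lambda)^{-1/2}K_x$. Its mass is at most $1/\Lambda$, and $\mathfrak m=\int\zeta(\zeta-b)^{-1}d\pi_x(b)$. Consequently

$$|\operatorname{Im}\mathfrak m|=\eta\int\frac{b\,d\pi_x(b)}{|\zeta-b|^2}\le\frac1{\eta\Lambda}.$$

Using $|\zeta|^2\le2|\zeta-b|^2+2b$, we also have

$$N|\mathcal RK_x|_n^2=\int\frac{|\zeta|^2d\pi_x(b)}{|\zeta-b|^2}\le\frac2\Lambda+\frac{2|\operatorname{Im}\mathfrak m|}\eta .$$

Now $|\operatorname{Im}\mathfrak m|\le|1+\mathfrak m|$, so (17) implies

$$|\operatorname{Im}\mathfrak m|\,|\epsilon'|^2\le|\epsilon|\,|\epsilon'| .$$

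This bound does not deteriorate as $\zeta$ approaches the spectrum. Combining the last three displays with the moment bounds on $\epsilon$ and $\epsilon'$, we get

$$[\![\Delta_n]\!]^2\lesssim\frac1{\eta N}\min\Big(1,\frac1{\eta\Lambda}\Big)(1+D_n+D_{n+1}). \tag{19}$$

We turn to the conditional mean. If $\mathbb E_n$ denotes expectation given the first $n$ examples, then

$$\mathbb E_n\Delta_n=\mathcal R\Big(I_K^*(f-S_\lambda)+\mathbb E_n\big[(S_\lambda-p_{n+1}(\zeta))(x)\,K_x\big]\Big).$$

On $G$ we have $|\mathcal Rv|_n\lesssim(\eta N)^{-1}\|(T+\lambda)^{-1/2}v\|$. For any square integrable scalar random variable $V$, duality and the Cauchy–Schwarz inequality give $\|(T+\lambda)^{-1/2}\mathbb E_n[VK_x]\|^2\le\mathbb E_n|V|^2$. So (14) and (18) yield

$$[\![\mathbb E_n\Delta_n]\!]^2\lesssim(\eta N)^{-2}(\mu+D_{n+1}). \tag{20}$$

Let $J=\{n_0,\dots,n_0+\ell\}$. The event $G$ is determined by the first $N$ examples. Apply Doob's inequality at each point of $X$ to the martingale with increments $\mathbf 1_G(\Delta_n-\mathbb E_n\Delta_n)$, apply the Cauchy–Schwarz inequality to the remaining sum, and integrate over $X$. This gives

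$$\big[\!\big[\max_{n\in J}|p_n(\zeta)-p_{n_0}(\zeta)|\big]\!\big]^2\lesssim\sum_{n=n_0}^{n_0+\ell-1}\big([\![\Delta_n]\!]^2+\ell\,[\![\mathbb E_n\Delta_n]\!]^2\big). \tag{21}$$

For $\ell\le\eta N$, estimates (16), (19) and (20) bound the integral in $u$ of the right-hand side by a multiple of $1/(\eta\Lambda)+\mu/\eta\le2\mu/\eta$. Since $[\![U_{n_0}(\zeta)]\!]^2\le2D_{n_0}$, part (c) follows.

(d) For $1\le s\le2$ let $\bar p_s=s(sT-z/N)^{-1}I_K^*f$. This does not depend on $N$, because $z/N=\lambda(1/\zeta-1)$. Its coefficient on $\psi_i$ is

$$c_i\Big(1-b_i+\frac{b_i(1-b_i)}{\zeta-b_i}\Big),\qquad b_i=\frac\lambda{st_i+\lambda}.$$

Since $\partial_sb_i=-b_i(1-b_i)/s$, we have

$$\|\bar p_s-S_\lambda\|_\rho\lesssim\sqrt{\mu_0(\lambda)}\,\eta^{-1},\qquad\|\partial_s\bar p_s\|_\rho\lesssim\sqrt{\mu_0(\lambda)}\,\eta^{-2}.$$

Define $M_\lambda(\zeta)=\sup_s|\bar p_s-S_\lambda|$. The first bound in (d) follows from

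$$M_\lambda(\zeta)^2\le|\bar p_1-S_\lambda|^2+2\int_1^2|\bar p_s-S_\lambda|\,|\partial_s\bar p_s|\,ds .$$

For $s=n/N$,

$$p_n(\zeta)-\bar p_s=(A_n-z)^{-1}\big(Y_n-nI_K^*f-(A_n-nT)\bar p_s\big).$$

The last factor is a centered i.i.d. sum with second moment at most $n\,\mathbb E|y-\bar p_s(x)|^2\lesssim N\eta^{-2}$. Also $|(A_n-z)^{-1}v|_n^2\lesssim\|v\|^2/(\eta^2N\Lambda)$. Hence

$$[\![p_n(\zeta)-\bar p_{n/N}]\!]^2\lesssim\eta^{-4}\Lambda^{-1}.$$

Split $[N,2N]$ into $O(\sqrt\Lambda)$ intervals with $\ell\le N/\sqrt\Lambda$. Use the last bound at their left ends and (21) within them. By (16), (19) and (20), the left ends contribute $O(\eta^{-4}\Lambda^{-1/2})$ in total, the increments $O(\eta^{-4}\Lambda^{-1})$, and the conditional means $O(\eta^{-4}\Lambda^{-1/2})$. This proves (d).

(e) Let $\Pi=\mathbf 1_{[\Lambda,\infty)}(A_N)$. By (13),

$$f_N^\lambda-S_\lambda=-(I-\Pi)S_\lambda+A_N^{-1}\Pi\Big(\xi_N+N\sum_{t_i<\lambda}c_i\sqrt{t_i}\,e_i\Big).$$

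We have $|(I-\Pi)v|_N^2\le2\lambda\|(I-\Pi)v\|^2$ and $|A_N^{-1}\Pi v|_N^2\le2\|\Pi v\|^2/(N\Lambda)$. Thus $\xi_N$ contributes $O(\Lambda^{-1/2})$.

Next, $\mathbb E\|(A_N-Nt_i)e_i\|^2\le Nt_i$. By the gap assumption, the vectors $(I-\Pi)e_i$ for $t_i\ge\lambda$, and $\Pi e_i$ for $t_i<\lambda$, have root mean square norm at most

$$\frac{\sqrt{Nt_i}}{N\delta\max(t_i,\lambda)}.$$

So the $i$-th term contributes $O(\delta^{-1}\Lambda^{-1/2}|c_i|\min(t_i/\lambda,\lambda/t_i))$. The triangle inequality proves (e). □

**Proof of Lemma 14.** We use two standard facts about a binomial law whose variance $v$ is bounded away from zero. Every atom has mass $O(v^{-1/2})$. As $v\to\infty$, the atoms within $\sqrt v$ of the mean have mass $\asymp v^{-1/2}$. Put $\nu=N/d$, and let $Z$ be the number of resonant pairs for the target $i$.

There are $\asymp\nu$ multiples $n$ of $i$ in $[N,2N)$, and for each of them $P[\delta_i=0]\asymp\nu^{-1/2}$. Given $\delta_i=0$, the count $N_h$ is binomial with mean $np$ and variance $\asymp Np$. So $|N_h-np|\le\sqrt{dp}$ has conditional probability $\asymp\nu^{-1/2}$. Hence $\mathbb EZ\asymp m$.

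Consider two pairs $(n,h)$ and $(n+it,h')$ with $0\le t\le\nu$. The first is resonant with probability $O(\nu^{-1})$. Given this, $\delta_i$ vanishes at the second time with probability $O((1+t)^{-1/2})$. The remaining condition, on the hub $h'$, has conditional probability:

- $O((1+t)^{-1/2})$ if $h'=h$, since the increment of $N_h$ has variance $\asymp tdp$;
- $O(\nu^{-1/2})$ if $h'\ne h$, since, given also the draws after time $n$, the count of $h'$ up to time $n$ is binomial with variance $\asymp Np$.

Summing over the pairs gives

$$\mathbb EZ^2\lesssim m\log\nu+m^2\lesssim m^2 .$$

It remains to show that most resonant pairs are isolated. Condition on values of $N_i$ and $N_h$ that make $(n,h)$ resonant. Each other $N_j$ then has atoms of mass $O(\nu^{-1/2})$. A positive integer not exceeding $4dN$ has at most $N^{o(1)}$ divisors. Separating the terms with $l=0$, we find

$$\mathbb E\sum_{j\ne i}\min\Big(1,\frac q{|\delta_j|}\Big)\lesssim\nu^{-1/2}\sum_j\sum_{l=0}^n\min\Big(1,\frac q{|jl-n|}\Big)\lesssim\nu^{-1/2}\Big(\frac{dq}n+N^{o(1)}q\Big).$$

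As $q\nu^{-1/2}\asymp N^{\kappa+\alpha-1/2}=N^{-\kappa}$, this is at most $N^{-\kappa+o(1)}$. The possible values of $\delta_{h'}$ are at least $1$ apart, and each has mass $O((Np)^{-1/2})$. Therefore

$$\mathbb E\sum_{h'\ne h}\min\Big(1,\frac{q\sqrt d}{|\delta_{h'}|}\Big)\lesssim\frac{m\,q\sqrt d\,\log N}{\sqrt{Np}}\le N^{-\kappa+o(1)}.$$

By Markov's inequality, the two truncated sums add up to at most $N^{-\kappa/2}$ with conditional probability $1-o(1)$. In that case no term is truncated, and (8) holds.

The number $Z'$ of isolated pairs thus satisfies $\mathbb EZ'=(1-o(1))\,\mathbb EZ$ and $Z'\le Z$. Consequently

$$P[Z'>0]\ge\frac{(\mathbb EZ')^2}{\mathbb EZ^2}\ge c_1 .\qquad□$$
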